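\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{On Periodicity of Optimal Zero-Delay Wyner--Ziv Mappings at High Correlation and Low CSNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers zero-delay transmission of a scalar source $X$ with a density over an additive white Gaussian noise channel, under mean square error. The decoder alone observes $X+\sigma N$, where $N$ is standard Gaussian. We study the high correlation limit $\sigma\to0$ at a fixed channel signal-to-noise ratio (CSNR) $P$, and solve the problem for every $P$ below an absolute threshold $P_0>0$, which we do not evaluate. In this range, one real analytic, exactly periodic mapping is asymptotically optimal among all measurable encoders, for every source density. Moreover, every asymptotically optimal family of encoders converges locally, in probability, to the set of its translates. The mapping is $\sqrt{2P}\cos(\omega x/\sigma)+O(P^{3/2})$ with $\omega=1+O(P)$, and its distortion divided by $\sigma^2$ tends to $1-P/e+\beta P^2+O(P^3)$, with an explicit $\beta\approx0.2212$. Hence, for a Gaussian source, when first $\sigma\to0$ and then $P\to0$, the zero-delay constraint costs exactly a factor $e$ (4.34 dB) in power, and the best sawtooth mapping loses a further 1.88 dB. At every $P$, we show that the limiting normalized distortion is at least $1-e^{-1}\log(1+P)$, which improves on the infinite delay bound for $P\le11$.
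\end{abstract}

\begin{IEEEkeywords}
Joint source-channel coding, zero delay, side information, analog mappings, Fisher information.
\end{IEEEkeywords}

\section{Introduction}

Two classical facts make Gaussian communication problems unusually simple. A Gaussian source can be sent optimally over an additive white Gaussian noise (AWGN) channel with no delay \cite{goblick}. Also, jointly Gaussian side information is as useful at the decoder alone as at both terminals \cite{wynerziv}. The two facts do not combine. With decoder side information, the optimal performance theoretically attainable (OPTA) is approached by long codes, such as modulo-lattice modulation in high dimension \cite{kochman}. At zero delay, one faces a nonconvex optimization over all measurable encoders.

Akyol, Viswanatha, Rose and Ramstad \cite{akyol} derived necessary conditions for this problem. They noted that linear mappings satisfy these conditions, and found numerically that many-to-one mappings perform much better. Their paper ends with an open question: are the optimal zero-delay mappings for the scalar Gaussian side information setting structured?

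Prior work on this question follows two approaches. The first fixes a structure and tunes its parameters. Examples are sawtooth mappings \cite{karlsson}, hybrid digital-analog mappings \cite{chen} and, in distributed coding, mappings built from sinusoids \cite{wernersson}. The second optimizes an unconstrained mapping numerically \cite{akyol,karlsson,mehmetoglu}. In particular, Varasteh \emph{et al.} \cite{varasteh} observed that numerically optimized encoders are periodic when the receiver has a one-bit front end. Neither approach excludes better mappings of a different shape. That requires a tight converse, and the finite delay bounds of \cite{ingber,reani} are not known to be tight for this problem.

In this paper, we answer the question at high correlation and low channel signal-to-noise ratio (CSNR). Let the source $X$ have any density, let the side information be $X+\sigma N$ with $N$ standard Gaussian, and let $P$ be the CSNR. We show that the least distortion, divided by $\sigma^2$, has a limit $d(P)$ as $\sigma\to0$, which does not depend on the source density. We then prove the following.
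\begin{enumerate}
\item For every $P>0$, $d(P)\ge1-e^{-1}\log(1+P)$. For a Gaussian source, a version of this bound holds at every $\sigma$ and for every channel (Theorem~\ref{th:converse}).
\item There is $P_0>0$ such that, for each $P<P_0$, $d(P)$ is attained by an analytic periodic mapping $g_P(x/\sigma)$, with period close to $2\pi\sigma$. Every asymptotically optimal family of encoders is locally close to translates of this mapping (Theorems~\ref{th:periodic} and~\ref{th:main}).
\item As $P\to0$, $d(P)=1-P/e+O(P^2)$, while OPTA gives $1-P+O(P^2)$. For each $P<P_0$, piecewise affine mappings with a bounded number of pieces per length $\sigma$ are strictly suboptimal in the limit (Section~\ref{sec:compare}).
\end{enumerate}
The second statement is exact at each fixed $P<P_0$, and no structure is imposed on the competing encoders. We do not determine the optimal mapping at a fixed correlation, or for $P\ge P_0$.

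The converse rests on the log-convexity of Fisher information along the one-dimensional heat flow, conjectured by Cheng and Geng \cite{cheng} and proved by Ledoux, Nair and Wang \cite{lnw}. To our knowledge, its connection with delay in Wyner--Ziv coding is new. Periodicity of minimizers is known for certain one-dimensional energies from physics \cite{muller,gll}, by methods tied to the form of those energies. Our proof borrows three general ideas: bifurcation from a simple eigenvalue \cite{crandall}, the description of a pattern by a complex amplitude \cite{cross}, and the replacement of an arbitrary competitor by a penalized minimizer \cite{ekeland,cicalese}.

Section II states the problem. Section III reduces it to a translation invariant one and collects the properties of the cost. Section IV gives the converse bound, and Section V proves the periodicity of the optimal mapping. Section VI compares it with earlier structured mappings, and Section VII lists open questions.

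\section{Problem Formulation}

\subsection{Preliminaries and Problem Definitions}

All functions are Borel measurable and logarithms are natural. We write $\varphi$ for the standard Gaussian density, and $\mmse(U|O)$ for the least mean square error in estimating $U$ from $O$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless a subscript indicates otherwise. The translates of a function $g$ on $\R$ are $g_s(t)=g(s+t)$. We use the supremum norm $\|\cdot\|_\infty$ and the \emph{weighted} norms
\[
\|f\|_p=\Big(\int|f(t)|^pe^{-|t|}dt\Big)^{1/p},\qquad 1\le p<\infty .
\]
The mean of a periodic function over one period is denoted by $\av{\cdot}$.

The source $X$ has a density $f_X$. The variables $N$ and $Z$ are standard Gaussian, and $X,N,Z$ are independent. An encoder $g:\R\to\R$ must satisfy $\E\{g(X)^2\}\le P$. The decoder observes
\[
S=X+\sigma N,\qquad Y=g(X)+Z .
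\]
With the optimal decoder, the distortion is
\begin{equation}\label{eq:D}
D_\sigma[g]=\mmse(X|S,Y)=\sigma^2\mmse(N|S,Y).
\end{equation}
Let $D_\sigma(P)$ be its infimum under the power constraint.

\subsection{Asymptotic Bound for a Gaussian Source}

For $X\sim\mathcal N(0,1)$, this is the side information setting of \cite{akyol}, with squared correlation coefficient $\rho^2=1/(1+\sigma^2)$. The least distortion at infinite delay is $(1-\rho^2)/(1+P)$. Hence
\begin{equation}\label{eq:opta}
\lim_{\sigma\to0}\frac{D_{OPTA}}{\sigma^2}=\frac1{1+P}.
\end{equation}

\section{Functional Properties of the High Correlation Problem}

When $\sigma$ is small, the source is nearly Gaussian given $S$, and only the behavior of the encoder near $S$ matters. Accordingly, for $f:\R\to\R$ we define the \emph{gain}
\[
\Gamma(f)=1-\mmse\big(N\,|\,f(N)+Z\big)\in[0,1].
\]
Let $\mathcal P$ be the set of locally square integrable functions on $\R$ that have some period. For $g\in\mathcal P$, let $G(g)=\av{\Gamma(g_s)}$, where the mean is over $s$. Define
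\begin{equation}\label{eq:d}
d(P)=1-\sup\big\{G(g):\ g\in\mathcal P,\ \av{g^2}\le P\big\}.
\end{equation}
The period in (\ref{eq:d}) may be arbitrarily long, and $g$ is arbitrary within a period. Thus $\mathcal P$ is only a device for taking averages.

\subsection{Locality of the Gain}

\begin{lemma}\label{lem:tv}
Let $(N,O)$ and $(N',O')$ have standard Gaussian first components, and joint laws within total variation distance $\theta\in(0,1]$. Then $|\mmse(N|O)-\mmse(N'|O')|\le C\sqrt\theta$.
\end{lemma}
\begin{IEEEproof}
Let $N_B$ be $N$ clipped to $[-B,B]$, with $B\ge1$. The square root of the MMSE is $1$-Lipschitz in the estimated variable, in $L^2$. Replacing $N$ by $N_B$ therefore changes the MMSE by at most $C/B^2$. Estimators of $N_B$ may be restricted to $[-B,B]$, so the two clipped problems differ by at most $4B^2\theta$. Take $B=\theta^{-1/4}$.
\end{IEEEproof}

We call a functional $\Phi$ with values in $[0,1]$ \emph{local} if $s\mapsto\Phi(f_s)$ is measurable for every $f$, and
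\begin{equation}\label{eq:local}
|\Phi(f)-\Phi(\tilde f)|\le C\,\Prob\{f(N)\ne\tilde f(N)\}^{1/2}.
\end{equation}
By Lemma~\ref{lem:tv}, $\Gamma$ is local. If $f=\tilde f$ on $(-R,R)$, the right side of (\ref{eq:local}) is at most $Ce^{-R^2/4}$. Consequently, cutting a function at a point and joining it to another affects $\int\Phi(f_s)ds$ by at most $C$ per cut.

\subsection{Reduction to a Translation Invariant Problem}

Put $\Xi=X/\sigma$ and $g^\sigma(x)=g(\sigma x)$.

\begin{lemma}\label{lem:transfer}
As $\sigma\to0$, uniformly over encoders $g$,
\begin{equation}\label{eq:localD}
D_\sigma[g]/\sigma^2=1-\E\{\Gamma(g^\sigma_\Xi)\}+o(1).
\end{equation}
Moreover, fix $L\ge1$ and $P>0$. For every encoder of power at most $P$, there are $L$-periodic $g^{(j)}\in\mathcal P$ and probabilities $p_j$ such that, for every local $\Phi$,
\begin{equation}\label{eq:transfer}
\sum_jp_j\av{(g^{(j)})^2}\le P+o(1),\qquad
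\Big|\E\{\Phi(g^\sigma_\Xi)\}-\sum_jp_j\av{\Phi(g^{(j)}_s)}\Big|\le\frac CL+o(1),
\end{equation}
again uniformly in the encoder.
\end{lemma}
\begin{IEEEproof}
The laws of $(N,\Xi+N)$ and $(N,\Xi)$ are within total variation distance $\E\int|f_X(x-\sigma N)-f_X(x)|dx=o(1)$. Hence the law of $(N,S/\sigma,Y)$ is within $o(1)$ of that of $(N,\Xi,g^\sigma(\Xi-N)+Z)$. Now (\ref{eq:localD}) follows from (\ref{eq:D}), Lemma~\ref{lem:tv} and the symmetry of $N$.

Let $I_j=[jL,(j+1)L)$ and $p_j=\Prob\{\Xi\in I_j\}$. Let $\bar f=p_j/L$ on $I_j$. Then $\theta=\int|f_\Xi-\bar f|$ tends to $0$, because it is the $L^1$ distance from $f_X$ to its averages over cells of length $\sigma L$. The set $A=\{f_\Xi<(1-\sqrt\theta)\bar f\}$ satisfies $\Prob\{\Xi\in A\}\le\int_A\bar f\le\sqrt\theta$. Therefore $\Prob\{\Xi+N\in A\}=o(1)$.

Let $\tilde g$ equal $g^\sigma$ outside $A$ and zero on $A$. Then $\int\tilde g^2\bar f\le P/(1-\sqrt\theta)$, and (\ref{eq:local}) gives $\E\{\Phi(g^\sigma_\Xi)\}=\int\Phi(\tilde g_s)\bar f(s)ds+o(1)$. For $p_j>0$, let $g^{(j)}$ be the periodic extension of the restriction of $\tilde g$ to $I_j$. This involves two cuts per cell, and (\ref{eq:transfer}) follows.
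\end{IEEEproof}

\begin{theorem}\label{th:limit}
For every source density and every $P>0$, $\lim_{\sigma\to0}D_\sigma(P)/\sigma^2=d(P)$. If $g\in\mathcal P$ is bounded and $\av{g^2}\le P$, there are constants $c_\sigma\to1$ such that the encoders $c_\sigma g(x/\sigma)$ meet the power constraint and have distortion $\sigma^2(1-G(g)+o(1))$.
\end{theorem}
\begin{IEEEproof}
For bounded periodic $F$, we have $\E\{F(X/\sigma)\}\to\av F$. Apply this to $g^2$ and to $s\mapsto\Gamma(g_s)$, and use (\ref{eq:localD}). A factor $c_\sigma\to1$ restores the power constraint, and changes the distortion by $o(\sigma^2)$ by Lemma~\ref{lem:tv}. This proves the second assertion. By clipping and (\ref{eq:local}), the supremum in (\ref{eq:d}) may be restricted to bounded $g$. Hence $\limsup D_\sigma(P)/\sigma^2\le d(P)$.

Next, alternate many whole periods of one mapping with many whole periods of another. Since each cut costs at most $C$, this realizes any convex combination of their powers and gains, up to an arbitrarily small error. Rounding the proportion in favor of the mapping of lower power shows that $1-d(P)$ is concave. It is therefore continuous for $P>0$. Lemma~\ref{lem:transfer} and Jensen's inequality now give $\liminf D_\sigma(P)/\sigma^2\ge d(P)-C/L$, for every $L$.
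\end{IEEEproof}

\subsection{Smoothness of the Gain}

Bayes' rule gives
\begin{equation}\label{eq:np}
\Gamma(f)=\int\frac{n_f(y)^2}{p_f(y)}dy,\qquad p_f(y)=\E\{\varphi(y-f(N))\},\qquad n_f(y)=\E\{N\varphi(y-f(N))\},
\end{equation}
and the optimal estimator of $N$ is $n_f/p_f$. For $|u|\le M$ and $j\ge0$, we have
\begin{equation}\label{eq:phi}
|\varphi^{(j)}(y-u)|\le C_{j,M}\,\varphi(y)e^{(M+1)|y|},\qquad \varphi(y-u)\ge c_M\,\varphi(y)e^{-M|y|}.
\end{equation}

\begin{lemma}\label{lem:smooth}
The functional $\Gamma$ is even and infinitely differentiable on the space of bounded functions. For $\|f\|_\infty,\|\tilde f\|_\infty\le M$, the following hold.
\begin{enumerate}
\item If $q_i\in[1,\infty]$ and $\sum_i1/q_i\le1$, then $|D^j\Gamma(f)[\eta_1,\dots,\eta_j]|\le C_{j,M}\prod_i\|\eta_i\|_{q_i}$.
\item If $f=\tilde f$ on $(-R,R)$, then $|\Gamma(f)-\Gamma(\tilde f)|\le C_Me^{-2R}\big(\|f\|_2^2+\|\tilde f\|_2^2\big)$.
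\item $\Gamma(f)=\Gamma_2(f)+\Gamma_4(f)+O_M(\|f\|_\infty^6)$, where, with $U=f(N)-\E\{f(N)\}$,
\[
\Gamma_2(f)=(\E\{NU\})^2,\qquad \Gamma_4(f)=\tfrac12(\E\{NU^2\})^2-(\E\{NU\})^2\,\E\{U^2\}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Evenness follows from the symmetry of $Z$. Every derivative of $n_f^2/p_f$ is a sum of terms that are homogeneous of degree one in $n_f$, $p_f$ and their derivatives. By (\ref{eq:phi}), each term is dominated by a multiple of $\varphi(y)e^{C_{j,M}|y|}$. We may thus differentiate under the integral, and obtain
\begin{equation}\label{eq:partition}
|D^j\Gamma(f)[\eta_1,\dots,\eta_j]|\le C_{j,M}\sum_\pi\prod_{B\in\pi}\int\prod_{i\in B}|\eta_i(t)|\,(1+|t|)\varphi(t)dt,
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,j\}$. H\"older's inequality gives 1).

Since $D\Gamma(0)=0$, the difference in 2) is an average of terms $D^2\Gamma(\tau f^*)[f-\tilde f,f^*]$, with $\tau\in[0,1]$ and $f^*$ a convex combination of $f$ and $\tilde f$. On the support of $f-\tilde f$, we have $(1+|t|)\varphi(t)\le Ce^{-2R}e^{-|t|}$. So (\ref{eq:partition}) gives 2).

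For 3), we may center $f$, which does not change $\Gamma$. With Hermite polynomials $\mathrm{He}_j$, the Taylor expansions are $n_f=\varphi\sum_{j\ge1}\E\{NU^j\}\mathrm{He}_j/j!$ and $p_f=\varphi\,(1+\sum_{j\ge2}\E\{U^j\}\mathrm{He}_j/j!)$. Substitute these in (\ref{eq:np}), and use orthogonality and $\int\mathrm{He}_2^2\varphi=\int y^2\mathrm{He}_2\varphi=2$. Odd orders vanish by evenness.
\end{IEEEproof}

Since $\E\{Ne^{i\xi N}\}=i\xi e^{-\xi^2/2}$, a mapping $g\in\mathcal P$ with Fourier series $\sum_\xi\hat g(\xi)e^{i\xi x}$ satisfies
\begin{equation}\label{eq:k}
\av{\Gamma_2(g_s)}=\sum_\xi k(\xi)|\hat g(\xi)|^2,\qquad k(\xi)=\xi^2e^{-\xi^2}.
\end{equation}
The function $k$ attains its maximum $1/e$ only at $\xi=\pm1$, and $k''<0$ on $[1/2,3/2]$. This suggests a sinusoid of frequency one at low power. However, (\ref{eq:k}) says nothing about mappings that have low power and large amplitude. The next section provides a bound that covers them too.

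\section{A Converse Bound for Zero-Delay Coding}

For a real random variable $U$ of finite variance, independent of $N$, let $F_U(t)$ be the Fisher information of $U+\sqrt tN$. It is classical that $F_U$ is nonincreasing, and that
\begin{equation}\label{eq:brown}
\mmse(U|U+\sqrt tN)=t-t^2F_U(t),\qquad \frac{d}{dt}h(U+\sqrt tN)=\frac12F_U(t),
\end{equation}
where $h$ is differential entropy (see, e.g., \cite{gsv}). We also need the following result.

\begin{lemma}[Ledoux, Nair and Wang \cite{lnw}]\label{lem:lnw}
The function $\log F_U(t)$ is convex on $(0,\infty)$.
\end{lemma}

\begin{theorem}\label{th:converse}
Let $X\sim\mathcal N(0,1)$. Let $Y$ be the output of any encoder and any channel, with $(X,Y)$ independent of $N$. Then, for all $\sigma,T>0$,
\begin{equation}\label{eq:converse}
\frac{\mmse(X|S,Y)}{\sigma^2}\ge1-\frac{2I(X;Y)+\log(1+\sigma^2T)}{e_T},\qquad e_T=(1-e^{-T})\exp\Big(1-\frac T{e^T-1}\Big).
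\end{equation}
\end{theorem}
\begin{IEEEproof}
Assume $I(X;Y)<\infty$, and put $X_t=X+\sqrt tN$. Let $F(t)$ be the Fisher information of $X_t$ given $Y=y$, averaged over $y$. By H\"older's inequality, mixtures of log-convex functions are log-convex. Hence $j(\tau)=\sigma^2F(\sigma^2\tau)$ is log-convex and nonincreasing. By (\ref{eq:brown}), the left side of (\ref{eq:converse}) equals $1-j(1)$. Also, for $0<\epsilon<t$,
\[
\int_\epsilon^tF=2h(X_t|Y)-2h(X_\epsilon|Y)\le2h(X_t)-2h(X_\epsilon)+2I(X_\epsilon;Y)\le\log(1+t)+2I(X;Y).
\]
Thus $\int_0^Tj$ is at most the numerator in (\ref{eq:converse}).

Let $\nu(\tau)=e^{-\tau}/(1-e^{-T})$ on $[0,T]$. This density has mean $\bar\tau<1$ and entropy $\log e_T$. Two applications of Jensen's inequality give
\[
\log\int_0^Tj\ \ge\int_0^T\nu\log\frac j\nu\ \ge\ \log j(\bar\tau)+\log e_T\ \ge\ \log\big(e_T\,j(1)\big),
\]
which proves the theorem.
\end{IEEEproof}

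\begin{cor}\label{cor:e}
For every $P>0$, $d(P)\ge1-e^{-1}\log(1+P)$. Equivalently,
\begin{equation}\label{eq:e}
G(g)\le e^{-1}\log\big(1+\av{g^2}\big)\qquad\text{for all }g\in\mathcal P.
\end{equation}
\end{cor}
\begin{IEEEproof}
On the AWGN channel, $2I(X;Y)\le\log(1+P)$. Let $\sigma\to0$ in (\ref{eq:converse}), apply Theorem~\ref{th:limit}, and then let $T\to\infty$.
\end{IEEEproof}

\begin{remark}
This bound exceeds (\ref{eq:opta}) when $(1+P)\log(1+P)<eP$, which holds for $0<P\le11$, that is, up to 10.4 dB.
\end{remark}

\section{On Periodicity of Optimal Mappings}

We now minimize the Lagrangian cost
\[
J(g)=\lambda\av{g^2}-G(g),\qquad g\in\mathcal P,
\]
for $\lambda$ near $1/e$. First, we construct a periodic solution of the necessary conditions for optimality. Next, we show that it is optimal among mappings of small amplitude, whatever their period. Finally, we show that large amplitudes never help.

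\subsection{A Periodic Solution of the Optimality Conditions}

Throughout, let
\begin{equation}\label{eq:beta}
\beta=\tfrac12q(1-q)(2-q+2q^2)\approx0.2212,\qquad q=1/e .
\end{equation}

\begin{lemma}\label{lem:branch}
For each sufficiently small $P>0$, there are numbers $r>0$, $\lambda$, $\omega$ and an even $2\pi$-periodic function $w$, with
\[
\av{w\cos}=0,\quad\|w\|_{C^2}=O(r^3),\quad\lambda=1/e+O(r^2),\quad\omega=1+O(r^2),\quad P=r^2/2+O(r^6),
\]
such that the following holds for $u=r\cos+w$ and $g_P(x)=u(\omega x)$.
\begin{enumerate}
\item The mapping $g_P$ is real analytic, and $\av{g_P^2}=P$.
\item The first variation of $J(u(\omega\,\cdot))$ vanishes for all bounded $2\pi$-periodic variations of $u$, and for variations of $\omega$.
\item $G(g_P)=P/e-\beta P^2+O(P^3)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For bounded $2\pi$-periodic $u$, put $\mathcal G(u,\omega)=G(u(\omega\,\cdot))$. Let $\psi(\theta,y)=n_f(y)/p_f(y)$ with $f=u(\theta+\omega\,\cdot)$. Differentiating (\ref{eq:np}) gives $D_u\mathcal G[\nu]=2\av{\nu K(u,\omega)}$, where
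\[
K(u,\omega)(\theta)=\Psi(\theta,u(\theta)),\qquad
\Psi(\theta,x)=\E\Big\{Z\big[N\psi-\tfrac12\psi^2\big](\theta-\omega N,\,x+Z)\Big\}.
\]
The optimality conditions in 2) are therefore
\begin{equation}\label{eq:EL}
\lambda u=K(u,\omega),\qquad \partial_\omega\mathcal G(u,\omega)=0 .
\end{equation}

Both $K$ and $\mathcal G$ are integrals over the channel output $y$. Their integrands are built from the maps $u\mapsto\varphi^{(j)}(y-u)$, products, the reciprocal of a positive function, and convolutions with Gaussian kernels (or their derivatives) that depend smoothly on $\omega$. These operations are smooth on the Banach algebra of $2\pi$-periodic $C^2$ functions. By (\ref{eq:phi}), each derivative of the integrands is locally dominated by $\varphi(y)$ times an exponential in $|y|$. Hence $K$ and $\mathcal G$ are smooth in $(u,\omega)$. The map $K$ is odd in $u$, and takes even functions to even functions. By (\ref{eq:k}), its linear part $K_\omega$ multiplies $\cos n\theta$ by $k(n\omega)$.

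Substitute $u=r(\cos+w_0)$ in (\ref{eq:EL}), with $w_0$ even and $\av{w_0\cos}=0$. Divide the two equations by $r$ and $r^2$, respectively. The resulting system is smooth and even in $r$. At $r=0$, it is solved by $(w_0,\lambda,\omega)=(0,1/e,1)$, and its derivative there is
\[
(\dot w_0,\dot\lambda,\dot\omega)\mapsto\Big((e^{-1}-K_1)\dot w_0+\dot\lambda\cos,\ \tfrac12k''(1)\dot\omega\Big).
\]
This map is invertible, since $K_1$ is compact, $k(n)\ne1/e$ for $n=0,2,3,\dots$, and $k''(1)\ne0$. The implicit function theorem gives a locally unique branch, smooth and even in $r$. This yields the stated orders, with $w=rw_0$. The power $\av{u^2}=r^2/2+O(r^6)$ is smooth and increasing for small $r>0$, so it can serve as the parameter.

By (\ref{eq:phi}), $|\psi|\le Cre^{C|y|}$. Thus the Gaussian integral $\Psi$ is real analytic, and $\partial_x\Psi=O(r)$ for $|x|\le1$. The equation $\lambda u(\theta)=\Psi(\theta,u(\theta))$ then shows that $u$ is real analytic.

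It remains to prove 3). Let $b(\omega)=-\av{\Gamma_4(\cos(\theta+\omega\,\cdot))}$, a smooth function of $\omega$. For $f=\cos(\theta+\cdot)$, in the notation of Lemma~\ref{lem:smooth},
\[
\E\{NU\}=-\sqrt q\sin\theta,\qquad\E\{U^2\}=\tfrac12(1-q)(1-q\cos2\theta),\qquad\E\{NU^2\}=q(1-q)\sin2\theta .
\]
Hence
\begin{equation}\label{eq:b}
b(1)=\tfrac18q(1-q)(2+q)-\tfrac14q^2(1-q)^2=\beta/4>0 .
\end{equation}
Since $G(g_P)=k(\omega)r^2/2-b(\omega)r^4+O(r^6)$ and $k(\omega)=1/e+O(r^4)$, we obtain 3).
\end{IEEEproof}

The local distance of a function $f$ from the translates of $g_P$ will be measured by
\begin{equation}\label{eq:Phi}
\Phi_P(f)=\min_\tau\E\Big\{\min\big[(f(N)-g_P(\tau+N))^2,\,1\big]\Big\}.
\end{equation}
This functional is local, because $|\Phi_P(f)-\Phi_P(\tilde f)|\le\Prob\{f(N)\ne\tilde f(N)\}$.

\subsection{Optimality Among Mappings of Small Amplitude}

A second variation at $g_P$ is not enough for our purpose. A competitor may drift in phase, mix several frequencies, or vanish on long intervals. The next lemma covers all these cases.

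\begin{lemma}\label{lem:small}
There are $\varepsilon,c>0$ such that, for all sufficiently small $P$ and with $\lambda$ as in Lemma~\ref{lem:branch}, every $g\in\mathcal P$ with $\|g\|_\infty\le\varepsilon$ satisfies
\[
J(g)\ge J(g_P)+cP\av{\Phi_P(g_s)}.
\]
\end{lemma}
\begin{IEEEproof}
We take $r\le\varepsilon$. No constant below depends on $r$, on $\varepsilon$ or on the period. We identify $\mathbb C$ with $\R^2$, so that $\alpha\cdot\alpha'=\re(\bar\alpha\alpha')$.

\emph{Step 1: Coordinates in which $g_P$ is a sinusoid.} Fix a smooth function $\chi_0$, supported in $(1/2,2)$ and equal to one near $1$. Define $W:\mathbb C\to\R$ by
\[
W(\alpha)=\chi_0(|\alpha|/r)\,w(\arg\alpha),\qquad\text{so that}\quad|D^jW|\le Cr^{3-j},\quad j=0,1,2 .
\]
A pair $z=(a,v)$ of bounded functions $a:\R\to\mathbb C$ and $v:\R\to\R$ \emph{generates} the mapping
\[
g=g^\circ+W(a),\qquad g^\circ=\re a+v .
\]
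For $\alpha\in\mathbb C$, let $z^\alpha(t)=(\alpha e^{i\omega t},0)$. The pairs $z^\alpha$ with $|\alpha|=r$ generate the translates of $g_P$.

Put $H=\Gamma_2-\Gamma$ and $\Lambda(f,\tilde f)=\lambda\E\{f(N)\tilde f(N)\}-\E\{Nf(N)\}\E\{N\tilde f(N)\}$. Define
\begin{align*}
\mathcal R_0(z)&=(\lambda-k(\omega))\E\{g^\circ(N)^2\}+2\Lambda(g^\circ,W(a))+\Lambda(W(a),W(a))+H(g),\\
\mathcal R(z)&=\frac\omega{2\pi}\int_0^{2\pi/\omega}\mathcal R_0(z_s)\,ds .
\end{align*}
For periodic $z$, of any period, (\ref{eq:k}) gives
\begin{equation}\label{eq:split}
J(g)=Q(g^\circ)+\av{\mathcal R(z_s)},\qquad Q(g^\circ)=\sum_\xi\big(k(\omega)-k(\xi)\big)|\hat g^\circ(\xi)|^2 .
\end{equation}

The functional $H$ vanishes to fourth order at zero. Let $(p,p')$ be $(2,2)$ or $(1,\infty)$. By Lemma~\ref{lem:smooth}, on bounded sets,
\[
|DH(f)\eta|\le C\|f\|_\infty^3\|\eta\|_1,\qquad |D^2H(f)[\eta,\eta']|\le C\|f\|_\infty^2\|\eta\|_p\|\eta'\|_{p'} .
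\]
We combine these bounds with those on $W$ and with $\lambda-k(\omega)=O(r^2)$. For $\|z\|_\infty\le1$, the chain rule gives
\begin{equation}\label{eq:hess}
D\mathcal R(0)=0,\qquad|D^2\mathcal R(z)[\eta,\eta']|\le C(\|z\|_\infty+r)^2\|\eta\|_p\|\eta'\|_{p'} .
\end{equation}
Because of the average in its definition, $\mathcal R(z^\alpha)$ depends only on $|\alpha|$. We denote it by $V(|\alpha|)$.

\emph{Step 2: Expansion about the local sinusoid.} Let $z$ be periodic, with $\|z\|_\infty\le1$ and $a$ continuously differentiable. Put
\[
\delta=a'-i\omega a,\qquad\Delta=\av{|\delta|^2+v^2},\qquad\mu=\|z\|_\infty+r .
\]
The difference $\eta^s=z_s-z^{a(s)}$ satisfies
\begin{equation}\label{eq:eta}
\eta^s(t)=\Big(\int_0^te^{i\omega(t-\tau)}\delta(s+\tau)d\tau,\ v(s+t)\Big),\qquad\av{|\eta^s(t)|^2}\le(1+t^2)\Delta,
\end{equation}
where the mean is over $s$. Taylor's formula and (\ref{eq:hess}) with $p=2$ yield
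\[
\av{\mathcal R(z_s)}=\av{V(|a|)}+\av{D\mathcal R(z^{a(s)})\eta^s}+O(\mu^2\Delta).
\]
By (\ref{eq:hess}) with $p=1$, for $|\alpha|\le1$ the linear functional $D\mathcal R(z^\alpha)$ has a density $m(\alpha,t)\in\mathbb C\times\R$, which can be chosen so that
\begin{equation}\label{eq:lip}
m(0,t)=0,\qquad|m(\alpha,t)-m(\alpha',t)|\le C(|\alpha|+|\alpha'|+r)^2|\alpha-\alpha'|\,e^{-|t|}.
\end{equation}
Inserting (\ref{eq:eta}) and exchanging the integrals gives
\[
D\mathcal R(z^\alpha)\eta^s=\int\tilde m(\alpha,\tau)\cdot(\delta,v)(s+\tau)\,d\tau .
\]
Here $\tilde m$ does not depend on $z$. It also satisfies (\ref{eq:lip}), because $\int_{|\tau|}^\infty e^{-t}dt=e^{-|\tau|}$.

Set $\alpha=a(s)$, take the mean over $s$, and shift $s$ by $-\tau$. Then replace $a(s-\tau)$ by $a(s)e^{-i\omega\tau}$. By (\ref{eq:eta}), (\ref{eq:lip}) and the Cauchy--Schwarz inequality, this replacement costs $O(\mu^2\Delta)$. We arrive at
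\begin{equation}\label{eq:expand}
\av{\mathcal R(z_s)}=\av{V(|a|)+B_1(a)\cdot\delta+B_2(a)v}+O(\mu^2\Delta),
\end{equation}
where $B(\alpha)=(B_1(\alpha),B_2(\alpha))=\int\tilde m(\alpha e^{-i\omega\tau},\tau)d\tau$ satisfies
\begin{equation}\label{eq:lipB}
B(0)=0,\qquad|B(\alpha)-B(\alpha')|\le C(|\alpha|+|\alpha'|+r)^2|\alpha-\alpha'| .
\end{equation}

\emph{Step 3: The optimality conditions determine $B$ on the circle $|\alpha|=r$.} Let $\zeta$ and $\nu$ be smooth and $2\pi$-periodic, with complex and real values, respectively. Apply (\ref{eq:split}) and (\ref{eq:expand}) to
\[
z(x)=\big(re^{i\omega x}+\epsilon\zeta(\omega x),\ \epsilon\nu(\omega x)\big).
\]
Both $Q$ and $\Delta$ are $O(\epsilon^2)$. By Lemma~\ref{lem:branch}, $J$ is stationary at $\epsilon=0$. Hence, with means over $\theta$,
\[
V'(r)\av{e^{i\theta}\cdot\zeta}+\omega\av{B_1(re^{i\theta})\cdot(\zeta'-i\zeta)}+\av{B_2(re^{i\theta})\nu}=0 .
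\]
Varying $\nu$ gives $B_2=0$ on the circle. The choice $\zeta=e^{i\theta}$ gives $V'(r)=0$. The choice $\zeta=e^{i\theta}\zeta_0$, with $\zeta_0$ arbitrary, then shows that $e^{-i\theta}B_1(re^{i\theta})$ is constant. So $B_1(\alpha)=\gamma\alpha$ on the circle for some $\gamma\in\mathbb C$, and $|\gamma|\le Cr^2$ by (\ref{eq:lipB}).

Next, take $z(x)=(re^{i(\omega+\epsilon)x},0)$, which generates $u((\omega+\epsilon)x)$. Now $Q=(k(\omega)-k(\omega+\epsilon))r^2/2$ and $B_1(a)\cdot\delta=\epsilon r^2\im\gamma$. Stationarity in the frequency gives $\im\gamma=k'(\omega)/2$.

We return to a general periodic $z$. The function $\re(\bar a\delta)=(|a|^2)'/2$ has mean zero, so $\av{(\gamma a)\cdot\delta}=\frac12k'(\omega)\av{\im(\bar a\delta)}$. Also, $B(\alpha)-(\gamma\alpha,0)$ vanishes on the circle. By (\ref{eq:lipB}), its modulus is at most
\[
C(|\alpha|+r)^2\big||\alpha|-r\big|=C(|\alpha|+r)\big||\alpha|^2-r^2\big| .
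\]
With $\Pi=\av{(|a|^2-r^2)^2}$, it follows that
\begin{equation}\label{eq:lower}
J(g)\ge Q(g^\circ)+\tfrac12k'(\omega)\av{\im(\bar a\delta)}+\av{V(|a|)}-C\mu\sqrt{\Pi\Delta}-C\mu^2\Delta .
\end{equation}

\emph{Step 4: The amplitude term.} By (\ref{eq:split}), $V(\varrho)$ is the cost $J$ of the mapping $\varrho\cos\omega x+\chi_0(\varrho/r)w(\omega x)$. Since $w$ has no first harmonic, Lemma~\ref{lem:smooth} gives
\[
V(\varrho)=\tfrac12(\lambda-k(\omega))\varrho^2+b(\omega)\varrho^4+V_6(\varrho),\qquad|V_6^{(j)}(\varrho)|\le C\varrho^{6-j},\quad j=0,1,2 .
\]
Indeed, the terms involving $w$ occur only for $r/2<\varrho<2r$. They are $O(r^6)$, and each derivative costs a factor $O(1/r)$. Therefore $x\mapsto V(\sqrt x)$ has second derivative $2b(\omega)+O(x)$. By (\ref{eq:b}), this is bounded below by a positive constant when $x$ and $r$ are small. Since $V'(r)=0$ and $V(r)=J(g_P)$, for small $\mu$ we obtain
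\begin{equation}\label{eq:V}
\av{V(|a|)}\ge J(g_P)+c\,\Pi .
\end{equation}

\emph{Step 5: Choice of coordinates for a given mapping.} Fix a smooth $\chi:\R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/8,1/8]$. Let $\mathcal A$ be the filter with frequency response $2\chi(\xi-\omega)$. The $L^1$ norm of its impulse response does not depend on $\omega$.

Let $g\in\mathcal P$ with $\|g\|_\infty\le\varepsilon$. Since $|DW|\le Cr^2$, the map $a\mapsto\mathcal A(g-W(a))$ is a contraction on the continuous functions with the period of $g$. Its fixed point $a$ is smooth. Set $g^\circ=g-W(a)$ and $v=g^\circ-\re a$. Then $z=(a,v)$ generates $g$, $a=\mathcal Ag^\circ$, and $\mu\le C\varepsilon$.

Write $\xi_*=|\xi|-\omega$. Parseval's identity gives
\begin{align*}
\Delta&=\sum_\xi\Big[2\xi_*^2\chi(\xi_*)^2+(1-\chi(\xi_*))^2\Big]|\hat g^\circ(\xi)|^2,\\
Q(g^\circ)+\tfrac12k'(\omega)\av{\im(\bar a\delta)}&=\sum_\xi\Big[k(\omega)-k(\xi)+k'(\omega)\xi_*\chi(\xi_*)^2\Big]|\hat g^\circ(\xi)|^2 .
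\end{align*}
The first bracket is at most $C\min(\xi_*^2,1)$. The second is at least $c\min(\xi_*^2,1)$. For $|\xi_*|\le1/8$, this follows from $k''\le-c$ on that range. Elsewhere, it follows from $k(\omega)-k(\xi)\ge c$ and $k'(\omega)=O(r^2)$. Combining this with (\ref{eq:lower}) and (\ref{eq:V}), we get
\[
J(g)-J(g_P)\ge c(\Delta+\Pi)-C\varepsilon\sqrt{\Pi\Delta}-C\varepsilon^2\Delta\ge\tfrac c2(\Delta+\Pi),
\]
once $\varepsilon$ is a small enough absolute constant.

Finally, let $\alpha(s)$ be a point of the circle $|\alpha|=r$ nearest to $a(s)$. The pair $z^{\alpha(s)}$ generates a translate of $g_P$. At the point $t$, this translate differs from $g_s$ by at most $C\big(|\eta^s(t)|+\big||a(s)|-r\big|\big)$. By (\ref{eq:eta}), $\av{\Phi_P(g_s)}\le C(\Delta+\Pi/r^2)$. Since $P\le Cr^2$, the lemma follows.
\end{IEEEproof}

\subsection{Removal of Large Amplitudes}

We use Ekeland's variational principle \cite{ekeland} in the following form. Let $J$ be lower semicontinuous and bounded below on a complete metric space, with $J(g)<\infty$. Then, for each $\kappa>0$, there is a point $\tilde g$ such that
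\begin{equation}\label{eq:ekeland}
J(\tilde g)+\kappa\operatorname{dist}(g,\tilde g)\le J(g),\qquad J(\tilde g)\le J(g')+\kappa\operatorname{dist}(g',\tilde g)\quad\text{for all }g' .
\end{equation}

\begin{lemma}\label{lem:large}
For every $\varepsilon>0$, there is $\kappa>0$ with the following property. If $|\lambda-1/e|\le\kappa$ and $g\in\mathcal P$, then there is $\tilde g\in\mathcal P$, sharing a period with $g$, such that
\[
\|\tilde g\|_\infty\le\varepsilon,\qquad J(g)\ge J(\tilde g)+\kappa\av{\mathbf 1_{\{g\ne\tilde g\}}} .
\]
\end{lemma}
\begin{IEEEproof}
We take $\kappa\le1/10$, so that $\lambda\ge1/4$. Choose a period $L\ge1/\kappa$ of $g$. The measurable $L$-periodic functions, modulo null sets, form a complete metric space under $\operatorname{dist}(g,g')=\av{\mathbf 1_{\{g\ne g'\}}}$. On this space, $G$ is continuous by (\ref{eq:local}), the power is lower semicontinuous by Fatou's lemma, and $J\ge-1$. Let $\tilde g$ satisfy (\ref{eq:ekeland}). It suffices to show that $|\tilde g|\le\varepsilon$ almost everywhere when $\kappa$ is small.

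\emph{Step 1: $\tilde g$ is bounded by an absolute constant.} Set $\tilde g$ to zero on a unit interval $I$ and its translates by multiples of $L$. By locality, this changes $LG$ by at most $C$. So (\ref{eq:ekeland}) gives
\begin{equation}\label{eq:unit}
\int_I\tilde g^2\le C\qquad\text{for every unit interval }I .
\end{equation}
Let $\psi(s,y)=n_f(y)/p_f(y)$ with $f=\tilde g_s$, and put
\[
\mathcal D(x,u)=\E\big\{(N-\psi(x-N,u+Z))^2\big\}.
\]
Using the estimator $\psi$ with any $L$-periodic mapping $g'$ shows that $1-G(g')\le\av{\mathcal D(x,g'(x))}$, with equality for $g'=\tilde g$. Consequently,
\begin{equation}\label{eq:pointwise}
\lambda\tilde g(x)^2+\mathcal D(x,\tilde g(x))\le\mathcal D(x,0)+\kappa\qquad\text{a.e.}
\end{equation}
Otherwise, setting $\tilde g$ to zero wherever (\ref{eq:pointwise}) fails would contradict (\ref{eq:ekeland}).

Given $f(N)+Z=y$, the density of $N$ is at most $\varphi(\cdot)\varphi(0)/p_f(y)$. Jensen's inequality gives $e^{t\psi}\le e^{t^2/2}\varphi(0)/p_f(y)$ for all real $t$. Taking $t=\psi$ and using Jensen's inequality again, we get
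\[
\psi(s,y)^2\le2\log\frac{\varphi(0)}{p_f(y)}\le\E\{(y-\tilde g(s+N))^2\}\le2y^2+C,
\]
where the last step uses (\ref{eq:unit}). Hence $\mathcal D(x,0)\le C$, and (\ref{eq:pointwise}) yields $|\tilde g|\le M$ a.e., for an absolute constant $M$.

\emph{Step 2: The energy of $\tilde g$ is small on every interval of length two.} After a translation, the interval is $[-1,1]$. Define
\[
\mathcal E(\ell)=\int_{-\ell}^\ell\tilde g^2,\qquad\mathcal B(\ell)=\int_\R\tilde g(x)^2e^{-||x|-\ell|}dx .
\]
Let $1\le\ell\le L/4$. Let $g^{\rm in}$ be the $2\ell$-periodic extension of the restriction of $\tilde g$ to $[-\ell,\ell)$. Let $g^{\rm out}$ be $\tilde g$ set to zero on $[-\ell,\ell)+L\mathbb Z$.

For $|s|<\ell$, compare $\tilde g_s$ with $g^{\rm in}_s$. For $\ell<|s|\le L/2$, compare it with $g^{\rm out}_s$. In both cases, the two functions agree within distance $||s|-\ell|$ of the origin. By part 2) of Lemma~\ref{lem:smooth}, the differences of the gains, integrated over $s$, are at most
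\[
C\int\big(\tilde g(x)^2+g^{\rm in}(x)^2\big)e^{-||x|-\ell|}dx\le C\mathcal B(\ell).
\]
The last inequality follows by summing a geometric series over the periods of $g^{\rm in}$. Since $\Gamma\ge0$, we obtain
\[
LG(\tilde g)\le LG(g^{\rm out})+2\ell\,G(g^{\rm in})+C\mathcal B(\ell).
\]
Apply (\ref{eq:ekeland}) with $g'=g^{\rm out}$, and the converse bound (\ref{eq:e}) to $g^{\rm in}$. This gives
\[
\lambda\mathcal E(\ell)\le\frac{2\ell}e\log\Big(1+\frac{\mathcal E(\ell)}{2\ell}\Big)+C\mathcal B(\ell)+2\kappa\ell .
\]
Now $\mathcal E(\ell)\le2M^2\ell$, and $\log(1+x)\le x-cx^2$ on $[0,M^2]$. Together with $|\lambda-1/e|\le\kappa$, this yields
\[
\mathcal E(\ell)^2/\ell\le C\mathcal B(\ell)+C\kappa\ell .
\]
Integrate over $\ell\in[2R,4R]$, where $1\le R\le L/16$. In $\int\mathcal B(\ell)d\ell$, the points with $R\le|x|\le8R$ contribute at most $2(\mathcal E(8R)-\mathcal E(R))$. The other points contribute at most $Ce^{-R}$. Thus, for an absolute constant $C_1$,
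\begin{equation}\label{eq:growth}
\mathcal E(R)^2\le C_1\big(\mathcal E(8R)-\mathcal E(R)+e^{-R}+\kappa R^2\big).
\end{equation}

Fix $\varepsilon_1\in(0,1)$, and choose $R_0\ge1$ with $C_1e^{-R_0}\le\varepsilon_1^2/4$. The sequence defined by $x_0=\varepsilon_1$ and $x_{i+1}=x_i+x_i^2/(2C_1)$ grows faster than any exponential. Choose $n$ with $x_n>2M^28^nR_0$. Then take $\kappa$ so small that
\[
C_1\kappa(8^nR_0)^2\le\varepsilon_1^2/4,\qquad16\cdot8^nR_0\le1/\kappa .
\]
If $\mathcal E(1)>\varepsilon_1$, then (\ref{eq:growth}) gives $\mathcal E(8^iR_0)\ge x_i$ for all $i\le n$, by induction. This contradicts $\mathcal E(\ell)\le2M^2\ell$. Hence $\mathcal E(1)\le\varepsilon_1$.

\emph{Step 3: $\tilde g$ is small.} For $f=\tilde g_s$, Step 2 gives $\E|Nf(N)|\le C\sqrt{\varepsilon_1}$. Write $n_f(y)=\E\{N[\varphi(y-f(N))-\varphi(y)]\}$. By (\ref{eq:phi}), $|\psi(s,y)|\le C\sqrt{\varepsilon_1}e^{C|y|}$. Therefore $|\mathcal D(x,u)-1|\le C\sqrt{\varepsilon_1}$ for $|u|\le M$, and (\ref{eq:pointwise}) gives $\lambda\tilde g^2\le C\sqrt{\varepsilon_1}+\kappa$ a.e. It remains to choose $\varepsilon_1$, and then $\kappa$, small enough.
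\end{IEEEproof}

\subsection{Global Optimality and Uniqueness}

We can now solve the translation invariant problem.

\begin{theorem}\label{th:periodic}
There are absolute constants $P_0,c>0$ such that, for $0<P<P_0$ and every $g\in\mathcal P$,
\begin{equation}\label{eq:stability}
G(g)+cP\av{\Phi_P(g_s)}\le G(g_P)+\lambda\big(\av{g^2}-P\big),
\end{equation}
where $\lambda$ and $g_P$ are given by Lemma~\ref{lem:branch}. In particular, the supremum in (\ref{eq:d}) is attained by the translates of $g_P$ and, up to null sets, by no other mapping of any period.
\end{theorem}
\begin{IEEEproof}
Take $\varepsilon$ and $c$ from Lemma~\ref{lem:small}, and then $\kappa$ from Lemma~\ref{lem:large}. Choose $P_0$ so that, for $P<P_0$, Lemma~\ref{lem:small} applies, $|\lambda-1/e|\le\kappa$, and $cP\le\kappa$. Then
\[
J(g)-J(g_P)\ge cP\av{\Phi_P(\tilde g_s)}+\kappa\av{\mathbf 1_{\{g\ne\tilde g\}}}\ge cP\av{\Phi_P(g_s)},
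\]
which is (\ref{eq:stability}). If $g$ attains the supremum in (\ref{eq:d}), then $\Phi_P(g_s)=0$ for some $s$. By (\ref{eq:Phi}), $g$ equals a translate of $g_P$ almost everywhere.
\end{IEEEproof}

Our main result is the corresponding statement for the original coding problem.

\begin{theorem}\label{th:main}
Let $X$ have any density, and let $0<P<P_0$.
\begin{enumerate}
\item For suitable $c_\sigma\to1$, the periodic encoders $c_\sigma g_P(x/\sigma)$ meet the power constraint and are asymptotically optimal as $\sigma\to0$. Here $g_P$ is real analytic, has least period $2\pi/\omega$ with $\omega=1+O(P)$, and satisfies $g_P(x)=\sqrt{2P}\cos\omega x+O(P^{3/2})$ uniformly in $x$.
\item With $\beta$ as in (\ref{eq:beta}),
\[
\lim_{\sigma\to0}\frac{D_\sigma(P)}{\sigma^2}=d(P)=1-G(g_P)=1-\frac Pe+\beta P^2+O(P^3).
\]
\item As $\sigma\to0$, uniformly over all encoders $g$ of power at most $P$,
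\begin{equation}\label{eq:rigid}
\frac{D_\sigma[g]}{\sigma^2}\ge d(P)+cP\,\E\big\{\Phi_P\big(g(X+\sigma\,\cdot)\big)\big\}-o(1).
\end{equation}
Hence, along every asymptotically optimal family of encoders, the distance (\ref{eq:Phi}) from $t\mapsto g(X+\sigma t)$ to the translates of $g_P$ tends to zero in probability.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Parts 1) and 2) follow from Theorems~\ref{th:limit} and~\ref{th:periodic} and Lemma~\ref{lem:branch}. For 3), apply (\ref{eq:stability}) to each mapping $g^{(j)}$ of Lemma~\ref{lem:transfer}, and average with the weights $p_j$. Using (\ref{eq:transfer}) for both $\Gamma$ and $\Phi_P$, we obtain
\[
\E\{\Gamma(g^\sigma_\Xi)\}+cP\,\E\{\Phi_P(g^\sigma_\Xi)\}\le G(g_P)+C/L+o(1).
\]
Since $L$ is arbitrary and $g^\sigma_\Xi(t)=g(X+\sigma t)$, (\ref{eq:rigid}) follows from (\ref{eq:localD}).
\end{IEEEproof}

\begin{remark}
The uniqueness in part 3) can only be local. Resetting the phase of $g_P(x/\sigma)$ at points whose spacing is much larger than $\sigma$ changes the distortion by $o(\sigma^2)$.
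\end{remark}

\section{Comparative Results}\label{sec:compare}

\subsection{The Cost of Zero Delay}

Consider a Gaussian source in the limit $\sigma\to0$. By (\ref{eq:opta}), long codes reduce the distortion by a small fraction $\epsilon$ with power $\epsilon+O(\epsilon^2)$. By Theorem~\ref{th:main}, the best zero-delay code needs power $e\epsilon+O(\epsilon^2)$. As $\epsilon\to0$, the loss tends to $10\log_{10}e\approx4.34$ dB.

Bandwidth expansion does not reduce this loss. If one sample is sent over any number of AWGN channel uses with total energy $P$, then $2I(X;Y)\le P$. Theorem~\ref{th:converse} then bounds the limiting normalized distortion below by $1-P/e$.

\subsection{Sawtooth and Other Piecewise Affine Mappings}

\begin{cor}
Fix $0<P<P_0$ and an integer $n\ge1$. Consider encoders of power at most $P$ that consist of at most $n$ affine pieces on every interval of length $\sigma$. Every such family satisfies $\liminf_{\sigma\to0}D_\sigma[g]/\sigma^2>d(P)$.
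\end{cor}
\begin{IEEEproof}
For every $x$, the function $t\mapsto g(x+\sigma t)$ is affine on a subinterval of $[0,1]$ of length $1/n$. The mapping $g_P$ is analytic, periodic and not constant, so it is affine on no interval. Consider the integral of $\min[(l(t)-g_P(\tau+t))^2,1]$ over such a subinterval, with $l$ affine. It is positive, and continuous in $l$, $\tau$ and the subinterval. It tends to $1/n$ as the coefficient vector of $l$ tends to infinity. By compactness, it is bounded away from zero. Hence so is $\Phi_P(g(x+\sigma\,\cdot))$, and (\ref{eq:rigid}) applies.
\end{IEEEproof}

This class contains the linear mappings. It also contains the sawtooth and hybrid digital-analog mappings of \cite{karlsson,chen}, when their step size is at least a fixed multiple of $\sigma$. For the plain sawtooth (modulo) mapping, we can compute the loss.

\begin{cor}
Let $G_{\rm saw}(P)$ be the supremum of $G$ over the zero mean sawtooth mappings of power $P$ and any period. As $P\to0$,
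\[
G_{\rm saw}(P)=s_0P+O(P^2),\qquad\frac3{4\pi}\le s_0\le1.0003\cdot\frac3{4\pi}.
\]
\end{cor}
\begin{IEEEproof}
A sawtooth of frequency $\xi$ has amplitude $\sqrt{3P}$, and carries the fraction $6/(\pi^2n^2)$ of its power in the $n$th harmonic. By Lemma~\ref{lem:smooth} and (\ref{eq:k}), its gain is $s(\xi)P+O(P^2)$, uniformly in $\xi$, where
\[
s(\xi)=\frac6{\pi^2}\sum_{n\ge1}\xi^2e^{-n^2\xi^2}=\frac3{\pi^2}\big(\sqrt\pi\,\vartheta(\xi)\,\xi-\xi^2\big),\qquad\vartheta(\xi)=\sum_{m\in\mathbb Z}e^{-\pi^2m^2/\xi^2}.
\]
The second form follows from Poisson summation. The first form shows that $s$ decreases for $\xi\ge1$. For $\xi\le1$, we have $1\le\vartheta(\xi)\le1.00011$. Maximizing the quadratic in the second form gives the bounds on $s_0=\sup_\xi s(\xi)$.
\end{IEEEproof}

Thus, at high correlation and as $P\to0$, the best sawtooth needs $1/(es_0)\approx1.54$ times the power of the optimal mapping, a loss of 1.88 dB.

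\section{Discussion and Future Work}

We studied zero-delay coding over an AWGN channel with Gaussian side information noise, in the limit of high correlation. Below a CSNR threshold, the question raised in \cite{akyol} has a positive answer in this limit. The optimal mapping is periodic, unique up to translation, and the same for all source densities. It is smooth and nearly sinusoidal, so its structure differs from that of quantization followed by binning.

Several questions remain open. The proof gives no useful numerical value for $P_0$. We do not know whether the optimal mapping stays periodic at all CSNRs, or whether it develops jumps as the CSNR grows. At a fixed correlation, Theorem~\ref{th:converse} provides a bound for the Gaussian source, but the exact optimal mapping is unknown.

It is also natural to ask how much delay is needed to reduce the factor $e$. Our converse is one-dimensional, since Lemma~\ref{lem:lnw} fails in every dimension two or higher \cite{zou}, and the factor disappears in the limit of long blocks \cite{kochman}. The smallest block length at which it decreases is unknown.

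\end{document}
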